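# Optimal estimation of autocovariance matrices for high dimensional linear processes with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract** We find the minimax rate for estimating a $p\times p$ autocovariance matrix from $n$ observations of a Gaussian linear process whose coefficients are only square summable. For every nonincreasing envelope of the coefficients, the risk in operator norm has the same order as in the scalar problem with $n/p$ observations. Thus $p=o(n)$ suffices for consistency however long the memory is. If the coefficient matrices decay away from the diagonal, then $\log p=o(n)$ suffices. For spatial decay exponent $\alpha$, memory exponent $\gamma<1/2$ and large $p$, the optimal rate is $n^{-\alpha/(2\alpha+1)}+(n^{-1}\log p)^{\gamma}$, with a possible extra logarithm when the two exponents coincide. Banded sample covariance matrices can miss this rate by a power of $n$. Our estimators damp the largest periodogram ordinates and need no knowledge of the memory. If only the decay of the autocovariances is assumed, the optimal rate is different, and we find it as well.

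**Keywords** High dimensional data · Linear process · Long memory · Autocovariance matrix · Minimax rate

## 1 Introduction

Most estimators of large covariance matrices are obtained by banding, tapering or thresholding the sample covariance matrix (Bickel and Levina 2008a, b; Cai et al. 2010). The same approach has been used for time series by Chen et al. (2013), Bhattacharjee and Bose (2014), Shu and Nan (2019) and Furmańczyk (2021). We show that under long memory the sample covariance matrix is the wrong starting point, and we determine what can be achieved instead.

Let

$$\mathbf X_t=\sum_{j=0}^\infty\Psi_j\varepsilon_{t-j},\tag{1}$$

where the $\Psi_j$ are $p\times p$ matrices and the $\varepsilon_t$ are independent $N(\mathbf 0,\Sigma)$ vectors. We observe $\mathbf X_1,\dots,\mathbf X_n$ and estimate

$$\Gamma_k=E\,\mathbf X_{t+k}\mathbf X_t'=\sum_{j=0}^\infty\Psi_{j+k}\Sigma\Psi_j'.$$

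Furmańczyk (2021) studied banded sample autocovariances when $\Psi_j$ and $\Sigma$ decay away from the diagonal with exponent $\alpha$. In the Gaussian case he required only square summability of the norms of the $\Psi_j$, which admits long memory. He left the optimal rate as an open problem.

We treat this problem for an arbitrary square summable envelope of the coefficients. Suppose, for example, that their norms are at most $(j+1)^{-(1+\gamma)/2}$ with $0<\gamma<1/2$, so that $\|\Gamma_h\|_2=\mathcal O(h^{-\gamma})$. Without spatial structure, the sample covariance matrix can have error of order $pn^{-\gamma}$, and so needs $n\gg p^{1/\gamma}$. We prove that the optimal rate is $(p/n)^\gamma$, so $n\gg p$ is enough, as for independent data.

With spatial decay, $n^{1/(2\alpha+1)}\le p\le e^n$ and $\gamma\ne\alpha/(2\alpha+1)$, the optimal rate is

$$n^{-\alpha/(2\alpha+1)}+(n^{-1}\log p)^\gamma .\tag{2}$$

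The first term is the one found by Cai et al. (2010) for independent observations. Hence, for $p$ polynomial in $n$, long memory leaves the rate unchanged as long as $\gamma>\alpha/(2\alpha+1)$. This includes cases in which no single entry can be estimated at rate $n^{-1/2}$.

The explanation lies in the frequency domain. Large deviations of a sample variance come from a few frequencies at which the spectral density is large. These frequencies are unknown and may differ between linear combinations of the coordinates. A square summable envelope, however, guarantees that they carry little of the variance, so they can be damped at a small cost in bias.

Section 2 defines the estimators, and Sect. 2.1 states the main results. Sections 2.2 and 2.3 concern polynomial decay of the coefficients and of the autocovariances. Earlier work is discussed in Sect. 2.4, and Sect. 2.5 concludes. The proofs are in the Appendix.

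## 2 The optimal rate of autocovariance estimation

For a matrix $\mathbf M=(m_{ij})$, let $\|\mathbf M\|_2$ be the operator norm, and put

$$\|\mathbf M\|_\infty=\max_{i,j}|m_{ij}|,\qquad \|\mathbf M\|_{(1,1)}=\max_j\sum_i|m_{ij}|,\qquad T(\mathbf M,t)=\max_j\sum_{i:|i-j|>t}|m_{ij}|.$$

For a vector, $|\cdot|$ is the Euclidean norm. For a frequency, it is the distance to $2\pi\mathbb Z$. Integrals over frequencies are taken on $[-\pi,\pi]$ with respect to $d\lambda/2\pi$, and spectral densities integrate to the variance. The letters $c,C$ denote positive absolute constants, and a subscript shows dependence on a parameter. Throughout,

$$n\ge4,\qquad 0\le k\le n/2,\qquad N=n-k,\qquad l_0=\lceil\log 2p\rceil .$$

An *envelope* is a nonincreasing sequence $r=(r_j)_{j\ge0}$ with $r_0>0$ and $\sum r_j^2<\infty$. We use the following conditions, for all $j\ge0$ and $t>0$, with $\alpha>0$:

**(B1)** $\|\Psi_j\|_2\le r_j$ and $\|\Sigma\|_2\le1$;

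**(B2)** $\max(\|\Psi_j\|_{(1,1)},\|\Psi_j'\|_{(1,1)})\le r_j$;

**(B3)** $\max(T(\Psi_j,t),T(\Psi_j',t))\le r_jt^{-\alpha}$ and $T(\Sigma,t)\le t^{-\alpha}$.

Let $\mathcal L(r)$ be the class of processes (1) satisfying (B1), and $\mathcal L(r,\alpha)$ the class satisfying (B1)–(B3). Up to scaling, the latter conditions are (A1)–(A3) and (A5) of Furmańczyk (2021), with one envelope for his two sequences. For a class $\mathcal A$, put

$$R_2(\mathcal A)=\inf_{\tilde\Gamma}\sup_{\mathcal A}E\|\tilde\Gamma-\Gamma_k\|_2,$$

where the infimum is over all estimators. Define $R_\infty(\mathcal A)$ in the same way with $\|\cdot\|_\infty$. The rates are expressed through

$$\phi(m)=\sum_{j+1>m}r_j^2+\Big(\frac1m\sum_{j+1\le m}(j+1)^2r_j^4\Big)^{1/2},\qquad m>0.\tag{3}$$

We first define an estimator of the variance of a scalar series $Y_1,\dots,Y_N$. Let $\Omega=\{2\pi j/N:0\le j<N\}$ and

$$z_\omega=N^{-1/2}\sum_{t=1}^Na_tY_te^{-it\omega},\qquad a_t=\sqrt2\sin(\pi t/N),\qquad\omega\in\Omega.$$

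For $s\ge1$, put

$$Q_s(Y)=\frac1N\min_{b\in\mathcal C}\sum_\omega(1-b_\omega)^2|z_\omega|^2,\qquad \mathcal C=\Big\{b\in[0,1]^\Omega:\sum_\omega b_\omega^2\le s\Big\}.\tag{4}$$

This is the least energy left by a filter close to the identity. If more than $s$ of the $z_\omega$ are nonzero, the minimum is attained at

$$b_\omega(z)=\frac{|z_\omega|^2}{\tau(z)+|z_\omega|^2},\qquad\text{where }\tau(z)>0\text{ solves }\sum_\omega b_\omega(z)^2=s.\tag{5}$$

Otherwise $Q_s(Y)=0$. In that case we put $\tau(z)=0$ and let $b(z)$ be the indicator of the support of $z$.

For unit vectors $u,v$, we estimate $u'\Gamma_kv$ by

$$\hat\theta_s(u,v)=\tfrac14\big(Q_s(Y^+)-Q_s(Y^-)\big),\qquad Y_t^\pm=u'\mathbf X_{t+k}\pm v'\mathbf X_t .$$

For each index set $I$, fix a $1/4$-net $\mathcal N_I$ of the unit sphere of $\mathbb R^I$ with at most $9^{|I|}$ points. Let $\tilde\Gamma[I,J;s]$ be the $I\times J$ matrix $\mathbf M$ that minimizes

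$$\max_{u\in\mathcal N_I,\,v\in\mathcal N_J}|u'\mathbf Mv-\hat\theta_s(u,v)|,$$

with ties resolved by least Frobenius norm.

Under spatial decay we let $s$ increase with the distance from the diagonal. For $l=l_0,2l_0,4l_0,\dots$, divide $\{1,\dots,p\}$ into consecutive intervals of length $l$, the last possibly shorter. These partitions are nested. Call two intervals of one partition *near* if they are equal or adjacent, and let $\mathcal S$ be the set of these $l$ with $l\le p$. The *multiscale estimator* has the following blocks:

- $\tilde\Gamma[I,J;l_0]$, when $I,J$ are near intervals at scale $l_0$;
- $\tilde\Gamma[I,J;l^{2\alpha+1}]$, when $I,J$ are intervals at a scale $l\in\mathcal S$ that are not near, but whose parents at scale $2l$ are near.

Nearness passes to parents, so every entry lies in exactly one block.

### 2.1 The main results

Put $\kappa=r_{4k}/r_0$. In particular, $\kappa=1$ for the covariance matrix $\Gamma_0$.

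**Theorem 1** *For every envelope $r$,*

$$c\kappa\,\phi(n/p)\le R_2(\mathcal L(r))\le C\phi(n/p),$$

$$c\kappa\,\phi(n/l_0)\le R_\infty(\mathcal L(r))\le C\phi(n/l_0).$$

*The first upper bound is attained by $\tilde\Gamma[I,I;p]$ with $I=\{1,\dots,p\}$. The second is attained by applying $\hat\theta_{l_0}$ to pairs of coordinate vectors. Neither estimator depends on $r$.*

**Theorem 2** *Let $e_l=l^{-\alpha}\phi(n/l^{2\alpha+1})$. For every envelope $r$,*

$$c\kappa\Big(\phi(n/l_0)+\max_{1\le l\le p}e_l\Big)\le R_2(\mathcal L(r,\alpha))\le C_\alpha\Big(\phi(n/l_0)+\sum_{l\in\mathcal S}e_l\Big),$$

*where the maximum is over integers. The upper bound is attained by the multiscale estimator, which does not depend on $r$.*

The sum has $\mathcal O(\log 2p)$ terms. It has the order of its largest term whenever the terms decrease geometrically away from that one; see Sect. 2.2.

**Corollary 1** *Fix $r,\alpha,k$ with $r_{4k}>0$, and let $n\to\infty$. Then $R_2(\mathcal L(r))\to0$ if and only if $p=o(n)$, and $R_2(\mathcal L(r,\alpha))\to0$ if and only if $\log p=o(n)$.*

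The upper bounds rest on a non-asymptotic result for an arbitrary stationary Gaussian series. Let

$$\mathcal P_N(\lambda)=\sum_{h\in\mathbb Z}(1-1/N)^{|h|}e^{ih\lambda}\asymp N(1+N|\lambda|)^{-2}\tag{6}$$

be the Poisson kernel. For a spectral measure or density $\mu$, put

$$K_s(\mu)=\inf\Big\{\|F_1\|_{L^1}+\sqrt{s/N}\,\|F_2\|_{L^2}:\ F_1,F_2\ge0,\ \mathcal P_N*\mu\le F_1+F_2\Big\}.$$

This functional is monotone, subadditive and positively homogeneous.

**Proposition 1** *Let $Y$ be a centered stationary Gaussian series with spectral measure $\mu$, and let $\beta(\mu)=\operatorname{Var}Y_1-EQ_s(Y)$. Then:*

*(i) $0\le\beta(\mu)\le CK_s(\mu)$;*

*(ii) $\|Q_s(Y)-EQ_s(Y)\|_{L^q}\le C\sqrt{q/s}\,K_s(\mu)$ for $1\le q\le s$;*

*(iii) $|\beta(f_+)-\beta(f_-)|\le3\beta(|f_+-f_-|)$ for any spectral densities $f_+,f_-$.*

Parts (i) and (ii) give an error of at most $CK_s(\mu)$ with probability at least $1-e^{-s}$. Part (iii) shows that the two biases in $\hat\theta_s(u,v)$ nearly cancel when $u$ and $v$ have distant supports. This is what permits stronger damping away from the diagonal.

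**Remark A** The upper bounds hold for nonmonotone square summable $r$, with $\phi$ computed from its nonincreasing rearrangement. They also pass to the inverse matrix: if $\|\Gamma_k^{-1}\|_2\le M$ and $\|\tilde\Gamma-\Gamma_k\|_2\le1/(2M)$, then $\|\tilde\Gamma^{-1}-\Gamma_k^{-1}\|_2\le2M^2\|\tilde\Gamma-\Gamma_k\|_2$. Remark B in the Appendix extends the upper bounds of Theorem 1 to sub-Gaussian innovations.

### 2.2 Remarks on fractionally integrated processes

Let

$$r_j=(j+1)^{-(1+\gamma)/2},\qquad\gamma>0.\tag{7}$$

For $\gamma<1$ this is the decay of a fractionally integrated process of order $(1-\gamma)/2$. For $m\ge1$, the function $\phi(m)$ has order $m^{-\gamma}$ if $\gamma<1/2$, order $(m^{-1}\log2m)^{1/2}$ if $\gamma=1/2$, and order $m^{-1/2}$ if $\gamma>1/2$.

**Corollary 2** *Assume (7), fix $k$, and let $l_*=\min(p,n^{1/(2\alpha+1)})$. If $\gamma\ne\alpha/(2\alpha+1)$, then*

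$$R_2(\mathcal L(r,\alpha))\asymp\phi(n/l_0)+l_*^{-\alpha}\phi(n/l_*^{2\alpha+1}),$$

*with constants depending only on $\alpha,\gamma,k$. In particular, (2) holds. If $\gamma=\alpha/(2\alpha+1)$, the lower bound is unchanged and the upper bound holds with an additional factor $\log n$.*

Let $\mathbf B_l(\hat\Gamma_0)$ be the matrix $\hat\Gamma_0=n^{-1}\sum_t\mathbf X_t\mathbf X_t'$ with its entries at distance greater than $l$ from the diagonal set to zero. The choice $l=p-1$ gives $\hat\Gamma_0$ itself.

**Proposition 2** *Assume (7) with $\gamma<1$. For every integer $0\le l\le p-1$,*

$$\sup_{\mathcal L(r,\alpha)}E\|\mathbf B_l(\hat\Gamma_0)-\Gamma_0\|_2\ge c_\gamma\Big((l+l_0)n^{-\gamma}+(l+1)^{-\alpha}\mathbf 1(l<p-1)\Big).$$

*The corresponding risk in $\|\cdot\|_\infty$ is at least $c_\gamma l_0n^{-\gamma}$.*

For $p=n$, therefore, no bandwidth gives a rate better than $n^{-\gamma\alpha/(\alpha+1)}$. This is suboptimal by a power of $n$ whenever $\gamma<(\alpha+1)/(2\alpha+1)$. For example, if $\alpha=1/2$ and $\gamma=0.3$, banding gives at best $n^{-1/10}$, while the optimal rate is $n^{-1/4}$.

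### 2.3 Remarks on processes with decaying autocovariances

Long memory is often described through autocovariances instead of coefficients. Let $\mathcal D(\gamma)$ be the class of centered stationary Gaussian processes with $\|\Gamma_h\|_2\le(1+h)^{-\gamma}$ for all $h\ge0$. For $\gamma<1$ it contains a rescaled copy of the class $\mathcal L(r)$ given by (7). In high dimensions the two classes have different rates.

**Theorem 3** *Let $k=0$ and $0<\gamma<1/2$. With constants depending only on $\gamma$,*

$$R_2(\mathcal D(\gamma))\asymp\min(1,p^{1/2}n^{-\gamma}),\qquad R_\infty(\mathcal D(\gamma))\asymp\min(1,l_0^{1/2}n^{-\gamma}).$$

*The estimators of Theorem 1 attain these rates whenever the rates are below 1.*

For $\gamma<1/2$, and in the range where the rates are below 1, the results compare as follows.

| | Operator norm | Maximum norm |
|---|---|---|
| Sample covariance on $\mathcal L(r)$, lower bound | $pn^{-\gamma}$ | $n^{-\gamma}\log p$ |
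| Minimax rate on $\mathcal D(\gamma)$ | $p^{1/2}n^{-\gamma}$ | $n^{-\gamma}(\log p)^{1/2}$ |
| Minimax rate on $\mathcal L(r)$ | $p^{\gamma}n^{-\gamma}$ | $n^{-\gamma}(\log p)^{\gamma}$ |

### 2.4 Comparison with previous studies

For independent data, Cai et al. (2010) obtained the rate $\min\{n^{-\alpha/(2\alpha+1)}+(n^{-1}\log p)^{1/2},(p/n)^{1/2}\}$. Huang et al. (2026) attain it adaptively under conditions that allow short-range dependence. Corollary 2 gives this rate for every $\gamma>1/2$ and shows what replaces it for smaller $\gamma$.

Bhattacharjee and Bose (2014) obtained the rate $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$ for banded estimators under short memory. Theorem 1 of Furmańczyk (2021) states it under square summability, but it cannot hold in that generality. The process used in the first part of the proof of Proposition 2 satisfies his assumptions, and the error in a single diagonal entry is not $o_P(n^{-\gamma})$. This contradicts the stated rate when $p=n$ and $\gamma<\alpha/(2\alpha+2)$.

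The closest work on long memory is Shu and Nan (2019). For $\gamma<1/2$ they obtain the entrywise rate $n^{-\gamma}\log p$. Their minimax theorem covers only the range in which the rate for independent data persists. Their model allows nonstationarity, whereas our improvements use stationarity. Zhai et al. (2026) develop inference for the sample covariance matrix when $\gamma>1/2$. Tian and Yao (2022) whiten long memory data with a separable covariance, a structure we do not assume. The order $n^{-\gamma}$ for a scalar sample variance goes back to Rosenblatt (1961).

Several of our tools have precedents. Fitting a matrix to robust estimates of its quadratic form is a standard method for independent heavy-tailed data (Abdalla and Zhivotovskiy 2022; Oliveira and Rico 2024). Equation (5) resembles the self-tuned truncation of Wang et al. (2021). We apply these ideas to Fourier coefficients instead of observations. The dyadic blocks follow Cai and Yuan (2012). Lemma 3 contains a Christoffel function estimate of the kind known for doubling weights (Mastroianni and Totik 2000). The frequencies used for Theorem 3 come from the power sum construction of Andersson (2008).

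### 2.5 Conclusions

For Gaussian linear processes with a fixed square summable envelope, long memory can slow convergence, but it does not reduce the dimension at which consistent estimation is possible. The stronger restrictions needed by sample autocovariances are a defect of those estimators.

Theorem 2 leaves a logarithmic gap for some envelopes. Among the envelopes (7), this happens only at $\gamma=\alpha/(2\alpha+1)$. The multiscale estimator requires $\alpha$. The entrywise estimator needs only Fourier transforms and scalar equations, but the operator norm estimators use nets of exponential size. We do not know whether their rates can be attained in polynomial time.

## Appendix

We use the Schur test $\|\mathbf M\|_2^2\le\|\mathbf M\|_{(1,1)}\|\mathbf M'\|_{(1,1)}$ and four known results.

**(F1)** (Pisier 1986, Theorem 2.2.) If $\xi$ is a standard Gaussian vector, $F$ is locally Lipschitz and $q\ge1$, then $\|F(\xi)-EF(\xi)\|_{L^q}\le C\sqrt q\,\||\nabla F(\xi)|\|_{L^q}$.

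**(F2)** (Hardy–Littlewood–Paley; Zygmund 2002, Chap. XII.) If $(x_j^*)$ is the nonincreasing rearrangement of $(|x_j|)_{j\ge0}$, then $\int|\sum_jx_je^{ij\lambda}|^4\le C\sum_j(j+1)^2(x_j^*)^4$.

**(F3)** (Birgé's lemma; Massart 2007, Corollary 2.18.) Let $P_0,\dots,P_M$, $M\ge1$, be probability measures with Kullback–Leibler divergences $\mathrm{KL}(P_i,P_0)\le\frac12\log(1+M)$. For any disjoint events $E_0,\dots,E_M$, we have $\min_iP_i(E_i)\le2e/(2e+1)$.

**(F4)** (Katz 1989, Theorem 1.) If $x$ generates the field $\mathbb F_{q^d}$ over $\mathbb F_q$, and $\nu$ is a nontrivial multiplicative character of $\mathbb F_{q^d}$, then $|\sum_{y\in\mathbb F_q}\nu(y-x)|\le(d-1)\sqrt q$.

Regard $\mathbb C^\Omega$ as a real Euclidean space, and put

$$G(z)=\min_{b\in\mathcal C}\sum_\omega(1-b_\omega)^2|z_\omega|^2,\qquad H(z)=|z|^2-G(z)=\max_{b\in\mathcal C}\sum_\omega(2b_\omega-b_\omega^2)|z_\omega|^2 .$$

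Then $H$ is convex, $\sqrt H$ is a seminorm, and $H(z)\le|z|^2$.

**Lemma 1** *For all $z,x\in\mathbb C^\Omega$,*

$$H(z+x)+H(z-x)\le2H(z)+6H(x).\tag{8}$$

*Moreover, $G$ is continuously differentiable, and its gradient in $z_\omega$ satisfies $|\nabla_\omega G(z)|^2\le4\tau(z)b_\omega(z)$.*

**Proof** If $s\ge N$, then $G=0$ and the claims are immediate. Let $s<N$. For $\tau>0$ and $\zeta\in\mathbb C$, put

$$h_\tau(\zeta)=\frac{|\zeta|^4}{\tau+|\zeta|^2}=\max_{y\in\mathbb R}\{(2y-y^2)|\zeta|^2-\tau y^2\}.$$

The maximum is attained at $y=|\zeta|^2/(\tau+|\zeta|^2)$. It follows that

$$H(z)\le s\tau+\sum_\omega h_\tau(z_\omega),\tag{9}$$

with equality if $\tau=\tau(z)>0$. This also proves that (5) is optimal. With this value of $y$, the Hessian of $h_\tau$ has eigenvalues $2(2y-y^2)$ and $2(2y-y^2)+8y(1-y)^2$. Both are at most $6(2y-y^2)$.

By continuity, it suffices to prove (8) when no coordinate of $z+tx$ vanishes for real $t$. By (9), the function $t\mapsto H(z+tx)$ is then touched from above at each point by a smooth function whose second derivative there is at most $6H(x)$. Hence, for $\delta>0$, the function $H(z+tx)-(3H(x)+\delta)t^2$ has no local minimum, even after an affine function is subtracted. It is therefore concave. Comparing $t=0,\pm1$ and letting $\delta\to0$ gives (8).

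Convexity, (8) and $H(x)\le|x|^2$ imply that $H$, and hence $G$, is continuously differentiable. The quadratic form with weights $(1-b_\omega(z))^2$ touches $G$ from above at $z$, so $\nabla_\omega G(z)=2(1-b_\omega(z))^2z_\omega$. The gradient bound follows from $(1-b_\omega(z))|z_\omega|^2=\tau(z)b_\omega(z)$. $\square$

**Proof of Proposition 1** We first bound the covariance of $z$. Let $\hat a(\lambda)=\sum_ta_te^{it\lambda}$. Extend $(a_t)$ by zero. The absolute values of its second differences sum to at most $C/N$, so

$$|\hat a(\lambda)|\le C\min(N,N^{-1}|\lambda|^{-2})\le C\mathcal P_N(\lambda),\qquad \sum_\omega|\hat a(\lambda-\omega)|\le CN.$$

For $y\in\mathbb C^\Omega$, the Cauchy–Schwarz inequality now gives

$$E\Big|\sum_\omega\bar y_\omega z_\omega\Big|^2=\frac1N\int\Big|\sum_\omega\bar y_\omega\hat a(\lambda-\omega)\Big|^2d\mu(\lambda)\le\sum_\omega w_\omega|y_\omega|^2,\tag{10}$$

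where $w_\omega=C(\mathcal P_N*\mu)(\omega)$.

Take $F_1,F_2$ as in the definition of $K_s(\mu)$. By (6), the values of $\mathcal P_N*\mu$ on an arc of length $2\pi/N$ are comparable. Averaging $F_1,F_2$ over such arcs, we obtain nonnegative vectors $w^{(1)},w^{(2)}$ with $w\le w^{(1)}+w^{(2)}$ and

$$W:=\sum_\omega w^{(1)}_\omega+\sqrt s\,|w^{(2)}|\le CN\big(\|F_1\|_{L^1}+\sqrt{s/N}\,\|F_2\|_{L^2}\big).$$

In particular,

$$\sum_\omega b_\omega w_\omega\le W\quad\text{for all }b\in\mathcal C.\tag{11}$$

It suffices to prove (i) and (ii) with $W/N$ in place of $K_s(\mu)$.

(i) Since $\sum a_t^2=N$, we have $\beta(\mu)=EH(z)/N$. Write $|z_\omega|^2=w_\omega\zeta_\omega$. By (10) and normality, $E\zeta_\omega\le1$ and $E\zeta_\omega^2\le3$. Therefore

$$EH(z)\le2E\sum_\omega w^{(1)}_\omega\zeta_\omega+2\sqrt s\,E\Big(\sum_\omega(w_\omega^{(2)}\zeta_\omega)^2\Big)^{1/2}\le4W.$$

(ii) We may assume $s<N$. Write $z$ as a linear function of a standard Gaussian vector $\xi$. By (10), Lemma 1 and (11),

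$$|\nabla_\xi G|^2\le\sum_\omega w_\omega|\nabla_\omega G(z)|^2\le4W\tau(z).\tag{12}$$

Let $\Omega_0$ index the $\lfloor s/2\rfloor$ largest $w_\omega$, and let $z^\circ$ be $z$ with these coordinates set to zero. Applying (11) to the indicator of the $\lfloor s/2\rfloor+1$ largest weights gives $w_\omega\le2W/s$ outside $\Omega_0$.

If $\tau(z)>0$, then $\sum_{\omega\notin\Omega_0}b_\omega(z)^2\ge s/2$ and $\tau(z)b_\omega(z)\le|z_\omega|^2$. Thus in all cases

$$\tfrac12s\tau(z)\le\sum_{\omega\notin\Omega_0}b_\omega(z)|z_\omega|^2\le H(z^\circ).$$

By (10), the seminorm $\sqrt{H(z^\circ)}$ is a $\sqrt{2W/s}$-Lipschitz function of $\xi$. Its mean is at most $2\sqrt W$. Hence (F1) gives

$$\big\|\sqrt{H(z^\circ)}\big\|_{L^{2s}}\le C\sqrt W.\tag{13}$$

So $\|\sqrt{\tau(z)}\|_{L^q}\le C\sqrt{W/s}$. By (12) and (F1), $\|G-EG\|_{L^q}\le CW\sqrt{q/s}$.

(iii) Let $x$ be the transform of an independent Gaussian series with spectral measure $\mu_1$. Jensen's inequality, the symmetry of $x$ and (8) give

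$$\beta(\mu)\le\beta(\mu+\mu_1)\le\beta(\mu)+3\beta(\mu_1).$$

Consequently $\beta(f_+)\le\beta(f_-+|f_+-f_-|)\le\beta(f_-)+3\beta(|f_+-f_-|)$. Now exchange $f_+$ and $f_-$. $\square$

**Lemma 2** *For unit vectors $u,v$ and $1\le q\le s$,*

$$\|\hat\theta_s(u,v)-u'\Gamma_kv\|_{L^q}\le C\big(\sqrt{q/s}+\eta\big)\phi(n/s).$$

*On $\mathcal L(r)$ this holds with $\eta=1$. On $\mathcal L(r,\alpha)$ it holds with $\eta=(l/3)^{-\alpha}$ if the supports of $u$ and $v$ are more than $l$ apart.*

**Proof** We claim that for real vectors with $|x_j|\le r_j$,

$$K_s\Big(\Big|\sum_jx_je^{-ij\lambda}\Big|^2\Big)\le C\phi(n/s).\tag{14}$$

Put $m=n/s$, and split the series into the terms with $j+1>m$ and those with $j+1\le m$. The squared norm of the first part has integral at most $\sum_{j+1>m}r_j^2$. The Fourier coefficients of the squared norm of the second part are bounded by those of $|\sum_{j+1\le m}r_je^{-ij\lambda}|^2$. By Parseval's identity and (F2), its $L^2$ norm is at most $C(\sum_{j+1\le m}(j+1)^2r_j^4)^{1/2}$. Convolution with $\mathcal P_N$ increases neither norm, and $s/N\le2/m$. This proves (14). For nonmonotone $r$, let the second part consist of the terms with the $\lfloor m\rfloor$ largest $r_j$.

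Put $U=e^{ik\lambda}\sum_j\Psi_j'ue^{-ij\lambda}$ and $V=\sum_j\Psi_j've^{-ij\lambda}$. The series $Y^\pm$ have spectral densities

$$f_\pm=(U\pm V)^*\Sigma(U\pm V)\le2|U|^2+2|V|^2,$$

and their variances differ by $4u'\Gamma_kv$. Proposition 1(ii) and (14) bound the centered error by $C\sqrt{q/s}\,\phi(n/s)$. The bias is $(\beta(f_-)-\beta(f_+))/4$, so Proposition 1(i) settles the case $\eta=1$.

In the second case, let $\Pi_1,\Pi_2$ project onto the coordinates within distance $l/3$ of the supports of $u,v$. By (B3) and the Schur test, $\|\Pi_1\Sigma\Pi_2\|_2\le\eta$. For the same reason, the coefficients of $U_1=(\mathbf I-\Pi_1)U/\eta$ and $V_1=(\mathbf I-\Pi_2)V/\eta$ have norms at most $r_j$. Since

$$U^*\Sigma V=\eta U_1^*\Sigma V+\eta U^*\Pi_1\Sigma V_1+U^*\Pi_1\Sigma\Pi_2V,$$

we get

$$|f_+-f_-|\le4|U^*\Sigma V|\le4\eta\big(|U|^2+|V|^2+|U_1|^2+|V_1|^2\big).$$

Proposition 1(iii), Proposition 1(i) and (14) bound the bias by $C\eta\phi(n/s)$. $\square$

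The next two lemmas serve the lower bounds. For $1\le l\le p$, let $\mathcal U_l$ consist of $\mathbf 0$ and the unit vectors with entries $\pm l^{-1/2}$ on $l$ consecutive coordinates.

**Lemma 3** *Let $f_0>0$ and $f_1=(1+g)f_0$ be spectral densities of real series, with $|g|\le1/2$. Suppose that for all nonzero frequencies $\lambda,\omega$,*

$$\min(1,n|\lambda|)^2f_0(\lambda)\le C_0(1+n|\omega-\lambda|)^2f_0(\omega).\tag{15}$$

*Let $P_u$ be the law of $n$ observations of the Gaussian process with spectral density matrix $f_0\mathbf I+(f_1-f_0)uu'$. There is $c_1>0$, depending only on $C_0$, such that if*

$$\|g\|_{L^\infty}^2+n\int g^2\le c_1(l+l_0),\tag{16}$$

*then every estimator satisfies*

$$\max_{u\in\mathcal U_l}E_u\|\tilde\Gamma-\Gamma_k\|_2\ge|\Delta|/20,\qquad\Delta=\int(f_1-f_0)\cos k\lambda .$$

*For $l=1$ the same holds in $\|\cdot\|_\infty$.*

**Proof** For $u\ne\mathbf 0$, the divergence $\mathrm{KL}(P_u,P_{\mathbf 0})$ equals the divergence $D$ between the scalar Gaussian laws with densities $f_1$ and $f_0$.

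Equip the span of $1,e^{i\lambda},\dots,e^{i(n-1)\lambda}$ with the inner product of $L^2(f_0)$. Choose an orthonormal basis $A_1,\dots,A_n$ that diagonalizes the form $\int|A|^2gf_0$, with eigenvalues $g_1,\dots,g_n\in[-1/2,1/2]$. The Gaussian divergence formula and the Cauchy–Schwarz inequality give

$$D=\frac12\sum_j\big(g_j-\log(1+g_j)\big)\le\sum_jg_j^2\le\int g^2f_0\sum_j|A_j|^2.\tag{17}$$

The function $\sum_j|A_j|^2$ is the same for all orthonormal bases. We may thus change the basis so that $A_2,\dots,A_n$ vanish at $0$. Then $\sum_{j\ge2}|A_j(\lambda)|^2$ is the maximum of $|A(\lambda)|^2$ over unit elements $A$ with $A(0)=0$.

For such an $A$, put $\tilde A(\omega)=A(\omega)\,n^{-1}\sum_{t=0}^{n-1}e^{it(\omega-\lambda)}$. This polynomial has degree less than $2n$, and $A(\lambda)=\tilde A(\lambda)-\tilde A(0)$. The Cauchy–Schwarz inequality for its coefficients yields

$$|A(\lambda)|^2\le Cn\min(1,n|\lambda|)^2\int|\tilde A|^2\le Cn\min(1,n|\lambda|)^2\int\frac{|A(\omega)|^2}{(1+n|\omega-\lambda|)^2}.$$

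By (15), $|A(\lambda)|^2f_0(\lambda)\le CC_0n$. Hence (17) gives

$$D\le\|g\|_{L^\infty}^2+CC_0n\int g^2.$$

On each of $\lfloor p/l\rfloor$ disjoint intervals of length $l$, choose a maximal family of normalized sign vectors with $|u'v|\le1/2$ for $u\ne v$. By Hoeffding's inequality, each family has at least $\max(1,e^{l/8}/2)$ members. Their total number $M$ satisfies

$$\log(1+M)\ge\max(\log2,\ l/8-\log2,\ \log p-l)\ge c(l+l_0).$$

So $D\le\frac12\log(1+M)$ when $c_1$ is small. The matrices $\Delta uu'$, including the one for $u=\mathbf 0$, are at least $3|\Delta|/4$ apart in operator norm. If $l=1$, they are equally separated in maximum norm. Apply (F3) to the events that the error is less than $3|\Delta|/8$. $\square$

For a sequence $x$, write $\hat x(\lambda)=\sum_{j\ge0}x_je^{ij\lambda}$.

**Lemma 4** *For every envelope $r$ and every $m>0$, there are sequences $\psi,\chi$ such that:*

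*(i) $\psi$ is nonincreasing, $r_{2j}/2\le\psi_j\le r_j$, and $|\hat\psi|^2$ is positive and satisfies (15) with an absolute constant;*

*(ii) $0\le\chi_j\le r_j$ and $\sum_j\psi_j\chi_j\ge c\phi(m)$;*

*(iii) $|\hat\chi/\hat\psi|\le C$ almost everywhere, and $\int|\hat\chi/\hat\psi|^2\le C/m$.*

**Proof** (i) Put

$$\psi_j=\sum_{L\ge1}(r_{L-1}-r_L)(1-j/L)_+,\qquad S(t)=\sum_{L\ge1}(r_{L-1}-r_L)\min(L,t)=\int_0^tr_{\lfloor x\rfloor}\,dx.$$

The sequence $\psi$ is nonincreasing, and the bounds on $\psi_j$ follow by telescoping.

Let $\mathcal F_L(\lambda)=\sin^2(L\lambda/2)/(L\sin^2(\lambda/2))$ and $D_L(\lambda)=\sum_{j\ge0}(1-j/L)_+e^{ij\lambda}$. For $0<\lambda\le\pi$,

$$\operatorname{Re}D_L=\frac{1+\mathcal F_L}2,\qquad\operatorname{Im}D_L=\frac{L\sin\lambda-\sin L\lambda}{4L\sin^2(\lambda/2)}\ge0.$$

The real part is at least $2L/\pi^2$ for $\lambda\le\pi/L$, and at least $1/2$ everywhere. The imaginary part is at least $1/(\pi\lambda)$ for $\pi/L<\lambda<\pi/2$. Thus $\operatorname{Re}D_L+\operatorname{Im}D_L\ge c\min(L,1/\lambda)$. Summation by parts gives $|D_L|\le C\min(L,1/\lambda)$. Summing over $L$, we obtain

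$$|\hat\psi(\lambda)|\asymp S(1/|\lambda|).\tag{18}$$

Since $S$ is nondecreasing and $S(t)/t$ is nonincreasing,

$$\frac{S(1/|\lambda|)}{S(1/|\omega|)}\le\max\Big(1,\frac{|\omega|}{|\lambda|}\Big)\le1+\frac{|\omega-\lambda|}{|\lambda|}.$$

Multiplying by $\min(1,n|\lambda|)$ proves (15).

(ii) From now on, $L$ runs over $1,2,4,\dots$. Put

$$\rho_L=r_{4L-4},\qquad v_L=L\rho_L^2,\qquad Z=\Big(\frac1m\sum_{L\le m}Lv_L^2\Big)^{1/2}.$$

The blocks $4L-4\le j<8L-4$ partition the indices. On each block, $r_j\le\rho_L$ and $L\le j+1\le8L$. Hence

$$\phi(m)\le4\sum_{L>m/8}v_L+16Z\le C\Big(\sum_{L>m}v_L+Z\Big).$$

Set $x_L=1$ for $L>m$ and $x_L=Lv_L/(mZ)$ for $L\le m$. In the latter case $x_L^2\le L/m$. Therefore

$$0\le x_L\le1,\qquad\sum_Lx_L^2/L\le3/m,\qquad\sum_Lx_Lv_L\ge c\phi(m).\tag{19}$$

Let $\Lambda^L_j=(1-|j-L+1|/L)_+$, and define

$$\chi_j=\frac14\sum_Lx_L\rho_L\Lambda^L_j.$$

The sequence $\Lambda^L$ is supported on $0\le j\le2L-2$, where $r_j\ge\rho_L$ and $\psi_j\ge\rho_L/2$. Also $\Lambda_j^L\le(j+1)/L$, so $\sum_L\Lambda^L_j\le4$ and $\chi_j\le r_j$. Since $\sum_j\Lambda_j^L=L$, we get $\sum_j\psi_j\chi_j\ge\frac18\sum_Lx_Lv_L\ge c\phi(m)$.

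(iii) Put $t=1/|\lambda|$. The transform of $\Lambda^L$ has modulus $\mathcal F_L\le\min(L,\pi^2t^2/L)$. Since $r_{\lfloor x\rfloor}\ge\rho_L$ for $x<L$, we have $\sum_{L\le t}L\rho_L\le2S(t)$, and $t\rho_L\le S(t)$ for $L>t$. Together with (18), these bounds give both $|\hat\chi/\hat\psi|\le C$ and

$$|\hat\chi/\hat\psi|\le C\sum_Lx_L\min(1,t/L).$$

For $i\ge0$, direct integration over $\lambda$ gives

$$\int\min\Big(1,\frac tL\Big)\min\Big(1,\frac t{2^iL}\Big)\le\frac{2+i}{2^iL}.$$

By the Cauchy–Schwarz inequality and (19),

$$\int|\hat\chi/\hat\psi|^2\le C\sum_{i\ge0}(2+i)2^{-i/2}\sum_L\frac{x_L}{\sqrt L}\,\frac{x_{2^iL}}{\sqrt{2^iL}}\le\frac Cm.\qquad\square$$

**Proof of Theorems 1 and 2** *Upper bounds.* The operator norm of a matrix is at most twice the maximum of its bilinear form over two $1/4$-nets. So the error of $\tilde\Gamma[I,J;s]$ in operator norm is at most

$$4\max_{u\in\mathcal N_I,\,v\in\mathcal N_J}|\hat\theta_s(u,v)-u'\Gamma_kv|.$$

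The expected maximum of the absolute values of $e^{Cq}$ random variables is at most $e^C$ times their largest $L^q$ norm. Lemma 2 with $q=s=p$, and then with $q=s=l_0$, proves the upper bounds of Theorem 1.

For the multiscale estimator, split the error matrix into the near blocks and one group of blocks for each $l\in\mathcal S$. Within a group, each row or column interval occurs in at most three blocks. By the Schur test applied to the matrix of block norms, the norm of a group is at most three times its largest block norm.

A group at scale $l\ge l_0$ involves at most $3p\cdot81^l\le e^{Cl}$ pairs $(u,v)$. For the near blocks, Lemma 2 with $q=s=l_0$ gives $C\phi(n/l_0)$. In each other group the supports are more than $l$ apart, and Lemma 2 with $q=l$ and $s=l^{2\alpha+1}$ gives $C_\alpha e_l$. Summing over the groups proves the upper bound of Theorem 2.

*Lower bounds.* Let $1\le l\le p$, $0<\eta\le1$ and $1\le K\le l+l_0$. Apply Lemma 4 with $m=n\eta^2/K$. Put $\epsilon=c_0\eta$ for a small absolute constant $c_0$. For $u\in\mathcal U_l$, take

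$$\Sigma=\mathbf I,\qquad\Psi_j=\tfrac12(\psi_j\mathbf I+\epsilon\chi_juu').$$

We have $\|uu'\|_{(1,1)}\le1$, and $T(uu',t)=0$ for $t\ge l$. Hence these processes lie in $\mathcal L(r)$, and they lie in $\mathcal L(r,\alpha)$ if $\eta\le l^{-\alpha}$.

They have the form required in Lemma 3, with $f_0=|\hat\psi|^2/4$ and $f_1=|\hat\psi+\epsilon\hat\chi|^2/4$. By Lemma 4(iii), $|g|\le C\epsilon|\hat\chi/\hat\psi|$. The left side of (16) is thus at most $C\epsilon^2(1+n/m)\le Cc_0^2K$, and Lemma 3 applies.

By nonnegativity of both sequences and monotonicity of $\psi$,

$$4\Delta\ge\epsilon\sum_j(\chi_{j+k}\psi_j+\psi_{j+k}\chi_j)\ge\epsilon\Big(\sum_{j\ge k}\chi_j\psi_j+\frac{\psi_{2k}}{\psi_0}\sum_{j<k}\chi_j\psi_j\Big)\ge c\kappa\eta\,\phi(n\eta^2/K).$$

The choices $(l,\eta,K)=(p,1,p)$, $(1,1,l_0)$ and $(l,l^{-\alpha},l)$ give the terms $\phi(n/p)$, $\phi(n/l_0)$ and $e_l$, respectively. The second choice works in both norms and both classes. $\square$

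**Proof of Corollary 1** For an envelope, $(j+1)r_j^2\to0$. So $\phi$ is bounded and $\phi(m)\to0$ as $m\to\infty$. The sum of the $e_l$ with $l\in\mathcal S$ and $l>L$ is $\mathcal O(L^{-\alpha})$, uniformly in $n$ and $p$. For fixed $L$, the remaining terms tend to zero. This proves sufficiency. Necessity follows from $\phi(m)\ge r_0^2\min(1,m^{-1/2})$. $\square$

**Proof of Corollary 2** For the lower bound take $l=\lfloor l_*\rfloor$ in Theorem 2.

For $l\ge n^{1/(2\alpha+1)}$ we have $e_l\asymp l^{-\alpha}$. For smaller $l$, the order of $e_l$ is

$$n^{-\gamma}l^{(2\alpha+1)\gamma-\alpha},\qquad\big((l/n)\log(2n/l^{2\alpha+1})\big)^{1/2},\qquad(l/n)^{1/2}$$

for $\gamma<1/2$, $\gamma=1/2$ and $\gamma>1/2$, respectively.

If $\gamma>\alpha/(2\alpha+1)$, the dyadic sum is therefore $\mathcal O(e_{l_*})$. If $\gamma<\alpha/(2\alpha+1)$, it is $\mathcal O(n^{-\gamma})$, which is $\mathcal O(\phi(n/l_0))$. At equality it is $\mathcal O(n^{-\gamma}\log n)$. $\square$

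**Proof of Proposition 2** Take $\Sigma=\mathbf I$ and $\Psi_j=r_j\mathbf I$. The coordinates are independent copies of a series whose autocovariances at lags below $n$ are at least $c_\gamma n^{-\gamma}$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of its $n\times n$ covariance matrix. Testing on the constant vector gives $\lambda_1\ge c_\gamma n^{1-\gamma}$. Moreover,

$$\hat\Gamma_0-\Gamma_0=\frac1n\sum_{j=1}^n\lambda_j(\xi_j\xi_j'-\mathbf I)$$

with independent $\xi_j\sim N(\mathbf 0,\mathbf I)$. By Jensen's inequality given $\xi_1$, the risk is at least $c_\gamma n^{-\gamma}E\|\mathbf B_l(\xi_1\xi_1')-\mathbf I\|_2$. The leading block of size $l+1$ shows that this expectation is at least $l$. The diagonal shows that it is at least $E\max_i|\xi_{1i}^2-1|\ge cl_0$, and this bound also holds in maximum norm.

The $(1,1)$ entry of the error is $n^{-1}\lambda_1\xi_{11}^2$ plus an independent variable. It is therefore not $o_P(n^{-\gamma})$, as claimed in Sect. 2.4.

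If $l<p-1$, take instead $\Psi_j=\mathbf 0$ for $j\ge1$. Let $\Psi_0$ be $\frac12\mathbf I$ with one additional entry $\frac12(l+1)^{-\alpha}$ in position $(1,l+2)$. This process is in $\mathcal L(r,\alpha)$, and banding deletes an entry of $\Gamma_0$ equal to $(l+1)^{-\alpha}/4$. $\square$

**Proof of Theorem 3** The autocovariances of $Y^\pm$ are at most $4(1+h)^{-\gamma}$ in absolute value. By (6) and Parseval's identity, their spectral measures satisfy

$$K_s(\mu)\le\sqrt{s/n}\,\|\mathcal P_n*\mu\|_{L^2}\le C_\gamma\sqrt s\,n^{-\gamma}.$$

The upper bounds follow from Proposition 1 as in the proof of Theorem 1. The zero estimator gives the bound 1.

For the lower bounds, choose a prime $q\in[n^{2\gamma},2n^{2\gamma}]$ and put $d=\lceil2/\gamma\rceil$, so that $q^d-1>n^2$. Let $\nu$ generate the group of multiplicative characters of $\mathbb F_{q^d}$. With $x$ as in (F4), write $\nu(y-x)=e^{i\theta_y}$ for $y\in\mathbb F_q$. Let $\sigma$ be the average of the $2q$ point masses at $\pm\theta_y$. By (F4) applied to $\nu^h$, its Fourier coefficients satisfy

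$$|\hat\sigma(h)|\le dn^{-\gamma},\qquad1\le h\le n^2.$$

Put $B(\lambda)=\pi n\mathbf 1(|\lambda|\le1/n)$. For $0<\epsilon\le1$, define

$$f_0=\frac{\mathcal P_n*\sigma}{4d},\qquad f_1=f_0+\epsilon\,\frac{B*\sigma}{4d}.$$

Both variances are at most 1. At a lag $h\ge1$, both autocovariances are bounded in absolute value by

$$\frac1{2d}|\hat\sigma(h)|\min(1,n/h)\le\tfrac12h^{-\gamma}\le(1+h)^{-\gamma}.$$

Here we used $\min(1,n/h)\le(n/h)^\gamma$ for $h\le n^2$, and $n/h\le h^{-1/2}$ for $h>n^2$. Thus the processes in Lemma 3 belong to $\mathcal D(\gamma)$.

By (6), $\mathcal P_n(\lambda)\le C(1+n|\omega-\lambda|)^2\mathcal P_n(\omega)$. This inequality is preserved by convolution with $\sigma$, so (15) holds. Since $B\le C\mathcal P_n$, we have $0\le g\le C\epsilon$. Also, $g$ is supported on a set of measure at most $q/n$. The left side of (16) is therefore at most $C\epsilon^2q$.

Take $\epsilon=c_0\min(1,\sqrt{(l+l_0)/q})$. Then $\Delta=\epsilon/(4d)$, and Lemma 3 with $l=p$ and $l=1$ completes the proof. $\square$

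**Remark B** Suppose that $\varepsilon_t=\Sigma^{1/2}\xi_t$, where the entries of the $\xi_t$ are independent, centered, of variance one and uniformly sub-Gaussian. The upper bounds of Theorem 1 remain valid, with constants depending on the sub-Gaussian constant.

Indeed, (10) and (11) use only second moments, and it suffices to show that $\|G(z)-E|z|^2\|_{L^s}\le CW$. For $s\ge N$ this follows from (11). For $s<N$,

$$|z^\circ|^2-H(z^\circ)\le G(z)\le|z^\circ|^2,\qquad0\le E|z|^2-E|z^\circ|^2\le W.$$

Outside $\Omega_0$ we have $w\le\min(2W/s,w^{(1)}+w^{(2)})$. By (10), the covariance matrix of $z^\circ$ therefore has operator norm at most $2W/s$ and Frobenius norm at most $CW/\sqrt s$. The Hanson–Wright inequality (Rudelson and Vershynin 2013) bounds the $L^s$ norm of $|z^\circ|^2-E|z^\circ|^2$ by $Cs$ times the first norm plus $C\sqrt s$ times the second, hence by $CW$.

Finally, the $L^{2s}$ norm of a seminorm of a linear combination of independent sub-Gaussian variables is at most a constant times its Gaussian counterpart. This follows from symmetrization and tail comparison (Ledoux and Talagrand 1991, Lemma 4.6). So (13) still holds, which gives the claim.
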